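\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Convergence Proof for Heterogeneous Thurstone Models\\ via Joint Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Jin, Xu, Gu and Farnoud on rank aggregation in the heterogeneous Thurstone model: alternating gradient descent converges linearly up to a statistical error. The hypotheses make the loss strongly convex in the scores and accuracies jointly, and the algorithm is ordinary projected gradient descent. One use of the Pythagorean theorem therefore replaces the two coupled recursions of the original proof. The original calculation gives a constant between $4$ and $5$ in front of the statistical error, whereas the theorem states $1$. Our argument gives $16/9$, which is optimal for a generic loss, and the scaling symmetry of the Thurstone likelihood then gives the stated constant $1$. We also point out that the symmetries of the likelihood severely limit when the hypotheses can hold.
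\end{abstract}

\section{Introduction}

In rank aggregation one orders a set of items using noisy comparisons supplied by users. The classical model of \citet{thurstone1927} gives each item a score and lets a user compare noisy copies of these scores. Since users are seldom equally reliable, \citet{jin2020} introduced the \emph{heterogeneous Thurstone model} (HTM), in which every user also has an accuracy level. They estimate scores and accuracies together by alternating gradient descent. Their main theorem bounds the squared error by a geometrically decaying term plus a statistical error.

The original proof follows the scores and the accuracies separately. For each block it splits the gradient into three terms, once to bound a norm and again to bound an inner product. It then applies Young's inequality with free parameters, and tunes these so that the two recursions can be added.

In this paper, we show that there is no need to separate the blocks. The theorem assumes that they are weakly coupled, and this makes the loss strongly convex and smooth in the joint variable. The algorithm evaluates both partial gradients at the same point, so it is projected gradient descent in that variable. A classical one-step estimate then gives linear convergence.

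\medskip
\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We replace the original argument by a half-page proof (Appendix~\ref{app:generic}). It has one recursion and no parameters to tune. It uses only one of the two stability inequalities, and it allows any initial error and larger step sizes.
\item We close a gap in the last line of the original proof, where a factor between $4$ and $5$ is dropped. For a generic loss the best constant is $16/9$. For the HTM loss, a short additional step (Appendix~\ref{app:htm}) gives the theorem with exactly the stated step size, rate, constant and probability.
\item We clarify the scope of the theorem. The HTM loss cannot satisfy the hypotheses on the whole space, so we also prove the bound when they hold only near the iterates. Even then the statistical term cannot be small (Remark~\ref{rem:scope}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. The proofs are in the appendix, and none of them relies on a cited result.

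\section{Additional Related Work}\label{sec:related}

Score-based comparison models go back to \citet{thurstone1927} and \citet{bradley1952}. \citet{chen2013} modeled unreliable users by random flips of their answers, and \citet{jin2020} by user-specific noise levels. Recently, \citet{xu2026} showed that the logistic HTM is identifiable exactly up to a shift and a scale, and proved asymptotic normality of the normalized maximum likelihood estimator. \citet{shejole2026} noted the same two symmetries and analyzed an EM algorithm. These papers study different procedures. We know of no proof of the theorem considered here besides the original one.

Blockwise analyses under a first-order stability condition appear in \citet{balakrishnan2017} for EM and in \citet{xu2017} for alternating gradient descent. Our route is closer to \citet{agarwal2012}, who derive convergence of projected gradient descent, up to statistical precision, from two-sided bounds on the Taylor remainder. \citet{ha2017} assume joint restricted strong convexity for two-block problems and compare alternating methods with descent in the joint variable.

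Our tools are known. Identity \eqref{eq:three} is the three-point identity of \citet{chen1993}. Estimate \eqref{eq:step} is the standard inequality for a projected gradient step \citep{nesterov2004,beck2009}. Lemma~\ref{lem:htm}(i) is a finite-difference form of the relation between gradient and Hessian under a rescaling symmetry; see, for example, \citet{ziyin2023}. Lemma~\ref{lem:htm}(ii) is the familiar monotonicity of the gradient norm \citep[Appendix~A]{rotaru2022}, and we pass to open convex sets by subdividing segments, as do \citet{wachsmuth2022}. Our contribution is the observation that the hypotheses of \citet{jin2020} fall within this classical setting, together with the arguments that settle the constant.

\section{Modeling Heterogeneous Comparisons}\label{sec:model}

There are $n\ge2$ items with scores $\bs^*\in\RR^n$, normalized by $\one^\top\bs^*=0$, and $m$ users with accuracies $\bg^*\in\RR^m$. Each user compares $k$ randomly chosen pairs. Given the pair $\{i,j\}$, user $u$ prefers $i$ with probability
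\[
F\big(\gamma_u^*(s_i^*-s_j^*)\big).
\]
Here $F$ is the distribution function of the difference of two i.i.d.\ continuous noise variables, so $F(-x)=1-F(x)$. Gumbel noise gives the logistic function, and normal noise gives Thurstone's Case~V.

\section{Loss Function and Optimization}\label{sec:alg}

Let $\mathcal D_u$ list the comparisons of user $u$ as pairs $(i,j)$ with winner $i$. The \emph{HTM loss} is
\[
\cL(\bs,\bg)=-\frac1{mk}\sum_{u=1}^m\sum_{(i,j)\in\mathcal D_u}\log F\big(\gamma_u(s_i-s_j)\big),
\]
and $\bar\cL$ denotes its expectation. For every $c\neq0$ we have
\begin{equation}\label{eq:sym}
\cL(\bs+c\one,\bg)=\cL(\bs,\bg)=\cL(c\bs,\bg/c).
\end{equation}
With a common step size $\eta$, Algorithm~1 of \citet{jin2020} is
\begin{align*}
\bs^{(t+1)}&=(I-\one\one^\top/n)\big(\bs^{(t)}-\eta\nabla_{\bs}\cL(\bs^{(t)},\bg^{(t)})\big),\\
\bg^{(t+1)}&=\bg^{(t)}-\eta\nabla_{\bg}\cL(\bs^{(t)},\bg^{(t)}).
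\end{align*}
Write $z_t=(\bs^{(t)},\bg^{(t)})$, $z^*=(\bs^*,\bg^*)$ and $\nabla\cL=(\nabla_{\bs}\cL,\nabla_{\bg}\cL)$. Let $P$ be the orthogonal projection onto the subspace $V=\{(\bs,\bg):\one^\top\bs=0\}$, which contains $z^*$. The algorithm is then
\begin{equation}\label{eq:alg}
z_{t+1}=P(z_t-\eta g_t),\qquad g_t=\nabla\cL(z_t).
\end{equation}
All norms are Euclidean. The quantity to be bounded is
\[
E_t=\|z_t-z^*\|^2=\|\bs^{(t)}-\bs^*\|^2+\|\bg^{(t)}-\bg^*\|^2.
\]

\section{Theoretical Analysis of the Algorithm}\label{sec:theory}

We state the four conditions of \citet{jin2020} on a product set $\Omega=S\times\Gamma\subseteq\RR^n\times\RR^m$ containing $z^*$. In their paper $\Omega$ is the whole space. For a function $f$ let
\[
D_f(x,y)=f(x)-f(y)-\la\nabla f(y),x-y\ra,
\]
and put $D=D_{\cL}$. The constants below satisfy $0<\mu_i\le L_i$.

\begin{condition}[Strong Convexity]\label{c:convex}
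For $x,y\in\Omega$ we have $D(x,y)\ge\frac{\mu_1}2\|x-y\|^2$ if they differ only in $\bs$, and $D(x,y)\ge\frac{\mu_2}2\|x-y\|^2$ if they differ only in $\bg$.
\end{condition}

\begin{condition}[Smoothness]\label{c:smooth}
In the same two cases, $D(x,y)\le\frac{L_1}2\|x-y\|^2$ and $D(x,y)\le\frac{L_2}2\|x-y\|^2$, respectively.
\end{condition}

\begin{condition}[First-order Stability]\label{c:fos}
For $\bs,\bs'\in S$ and $\bg,\bg'\in\Gamma$,
\begin{align*}
\|\nabla_{\bs}\cL(\bs,\bg)-\nabla_{\bs}\cL(\bs,\bg')\|&\le M_1\|\bg-\bg'\|,\\
\|\nabla_{\bg}\cL(\bs,\bg)-\nabla_{\bg}\cL(\bs',\bg)\|&\le M_2\|\bs-\bs'\|.
\end{align*}
\end{condition}

We need the last condition only at the true parameter.

\begin{condition}[Statistical Error]\label{c:stat}
On an event of probability at least $1-1/n$,
\[
\|\nabla_{\bs}\cL(z^*)-\nabla_{\bs}\bar\cL(z^*)\|\le\epsilon_1(k,n),\qquad
\|\nabla_{\bg}\cL(z^*)-\nabla_{\bg}\bar\cL(z^*)\|\le\epsilon_2(k,n).
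\]
\end{condition}

Set $\mu=\min\{\mu_1,\mu_2\}$, $L=\max\{L_1,L_2\}$ and $M=\max\{M_1,M_2\}$. The main theorem of \citet[Section~5]{jin2020} is the following statement, with $\Omega$ the whole space and $r=\min\{\mu_1/(2M_1),\mu_2/(2M_2)\}$.

\begin{theorem}\label{thm:main}
Let $\cL$ be the HTM loss. Let $\Omega$ be either the whole space, or a convex, relatively open product subset of $V$ containing $z^*,z_0,\dots,z_T$. Assume Conditions~\ref{c:convex}--\ref{c:stat}, $M\le\sqrt{\mu_1\mu_2}/4$ and $E_0\le r^2$, and take $\eta=\mu/(12(L^2+M^2))$. Then, with probability at least $1-1/n$,
\[
E_T\le r^2\rho^T+\frac{\epsilon_1(k,n)^2+\epsilon_2(k,n)^2}{\mu^2},
\qquad \rho=1-\frac{\mu^2}{48(L^2+M^2)}.
\]
\end{theorem}

We obtain it by substituting these parameters into a deterministic bound.

\begin{theorem}\label{thm:det}
Let $\cL$ be any function satisfying Conditions~\ref{c:convex}--\ref{c:fos} on a product set $\Omega$ that contains $z^*\in V$ and the iterates $z_0,\dots,z_T$ of \eqref{eq:alg}. Suppose that $M_1\le\sqrt{\mu_1\mu_2}/4$, $\|\nabla\cL(z^*)\|\le\epsilon$ and $0<\eta\le4/(5L)$. Put $\lambda=3\mu/4$ and $q=1-\eta\lambda\in(0,1)$.
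\begin{enumerate}
\item[(a)] We have $E_T\le q^TE_0+\dfrac{\epsilon^2}{\lambda^2}$.
\item[(b)] If $\cL$ is the HTM loss and $\Omega$ is convex and relatively open in $V$, then $E_T\le q^TE_0+\dfrac{\epsilon^2}{(1+q)\lambda^2}$.
\end{enumerate}
\end{theorem}

\begin{remark}[The constant]\label{rem:constant}
Part (a) already improves on what the original argument establishes. With $\epsilon^2=\epsilon_1^2+\epsilon_2^2$, that argument \citep[Appendix~B]{jin2020} arrives at the statistical term
\[
\frac{3\eta^2+\eta/\mu}{1-\rho}\,\epsilon^2=\Big(4+\frac{\mu^2}{L^2+M^2}\Big)\frac{\epsilon^2}{\mu^2},
\]
and its last line replaces this by $\epsilon^2/\mu^2$. Part (a) gives $\frac{16}9\epsilon^2/\mu^2$. The original argument uses nothing about the loss beyond the stated hypotheses and $\nabla\bar\cL(z^*)=0$. By the next proposition, no such argument can reach the constant $1$, which is why part (b) is needed.
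\end{remark}

\begin{proposition}\label{prop:sharp}
There is a random quadratic loss satisfying Conditions~\ref{c:convex}--\ref{c:stat} on the whole space, with $M=\sqrt{\mu_1\mu_2}/4$ and $\nabla\bar\cL(z^*)=0$, such that the iterates started at $z^*$ satisfy $E_T\to\frac{16}9(\epsilon_1^2+\epsilon_2^2)/\mu^2>0$ for every $0<\eta\le4/(5L)$.
\end{proposition}

\begin{remark}[Scope of the hypotheses]\label{rem:scope}
The HTM loss is constant in the direction $(\one,0)$, so it never satisfies Condition~\ref{c:convex} on the whole space. Read literally, the original statement is thus vacuously true. Our proof does not use this contradiction: the hypotheses of Theorem~\ref{thm:det}(b) can be met (Example~\ref{ex:htm}). They remain restrictive, however. Lemma~\ref{lem:htm}(i) at $z^*$ gives $\epsilon\ge\lambda\|z^*\|$, so the statistical term in Theorem~\ref{thm:main} is at least $\frac9{16}\|z^*\|^2$. This reflects the fact that the data cannot distinguish $z^*$ from $(c\bs^*,\bg^*/c)$. In particular, the theorem cannot supply the vanishing error rates in the model-specific corollaries of \citet{jin2020}, and we do not claim those corollaries.
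\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

Under the weak coupling assumed by \citet{jin2020}, their algorithm is projected gradient descent on a strongly convex, smooth function. This gives a short proof of linear convergence with the optimal generic constant, and the scaling symmetry gives the stated constant for the HTM loss. A natural next step is a finite-sample analysis of the same iteration that measures the error modulo scaling, where the statistical term is able to vanish.

\appendix

\section{Proof for a Generic Loss}\label{app:generic}

Expanding the definition of $D_f$ shows that
\begin{equation}\label{eq:three}
D_f(x,y)=D_f(x,w)+D_f(w,y)+\la\nabla f(w)-\nabla f(y),x-w\ra .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
\emph{Joint convexity.} Let $x=(\bs,\bg)$ and $y=(\bs',\bg')$ lie in $\Omega$, and put $a=\|\bs-\bs'\|$ and $b=\|\bg-\bg'\|$. Apply \eqref{eq:three} to $\cL$ with $w=(\bs',\bg)\in\Omega$. By Conditions~\ref{c:convex} and~\ref{c:smooth}, the sum of the first two terms lies between $\frac12(\mu_1a^2+\mu_2b^2)$ and $\frac12(L_1a^2+L_2b^2)$. Since $x-w=(\bs-\bs',0)$, Condition~\ref{c:fos} bounds the third term in absolute value by $M_1ab\le\frac18(\mu_1a^2+\mu_2b^2)$. Hence
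\begin{equation}\label{eq:joint}
\frac\lambda2\|x-y\|^2\le D(x,y)\le\frac{5L}8\|x-y\|^2\le\frac1{2\eta}\|x-y\|^2 .
\end{equation}
Taking $y=z^*$ in the lower bound gives, for every $x\in\Omega$,
\begin{equation}\label{eq:gap}
\cL(z^*)-\cL(x)\le\epsilon\|x-z^*\|-\frac\lambda2\|x-z^*\|^2\le\frac{\epsilon^2}{2\lambda}.
\end{equation}

\emph{One step.} For $t<T$ let $Q(x)=\cL(z_t)+\la g_t,x-z_t\ra+\frac1{2\eta}\|x-z_t\|^2$. By \eqref{eq:joint}, $Q(z_{t+1})\ge\cL(z_{t+1})$ and $Q(z^*)\le\cL(z^*)+\frac q{2\eta}E_t$. Up to an additive constant, $2\eta Q(x)$ is the squared distance from $x$ to $z_t-\eta g_t$, a point whose projection onto $V$ is $z_{t+1}$. Since $z^*\in V$, the Pythagorean theorem gives
\begin{equation}\label{eq:step}
E_{t+1}=2\eta\big(Q(z^*)-Q(z_{t+1})\big)\le qE_t+2\eta\big(\cL(z^*)-\cL(z_{t+1})\big).
\end{equation}
Iterating,
\begin{equation}\label{eq:sum}
E_T\le q^TE_0+2\eta\sum_{j=0}^{T-1}q^j\big(\cL(z^*)-\cL(z_{T-j})\big).
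\end{equation}
Now apply \eqref{eq:gap} and $\sum_{j\ge0}q^j=1/(\eta\lambda)$.
\end{proof}

\section{Proof for the Thurstone Loss}\label{app:htm}

In the setting of Theorem~\ref{thm:det}(b), the first symmetry in \eqref{eq:sym} shows that $\nabla\cL$ takes values in $V$. The update is therefore $z_{t+1}=z_t-\eta g_t$. We use two facts, proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:htm}
In the setting of Theorem~\ref{thm:det}(b),
\begin{enumerate}
\item[(i)] $\la\nabla\cL(z),z\ra\le-\lambda\|z\|^2$ for every $z\in\Omega$;
\item[(ii)] $\|g_0\|\ge\|g_1\|\ge\dots\ge\|g_T\|$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:det}(b)]
Suppose first that $\|g_T\|\le\epsilon$. By \eqref{eq:joint}, Lemma~\ref{lem:htm}(i) and the Cauchy--Schwarz inequality,
\begin{align*}
\lambda E_T&\le D(z_T,z^*)+D(z^*,z_T)=\la g_T-\nabla\cL(z^*),z_T-z^*\ra\\
&\le\big(\epsilon\|z_T\|-\lambda\|z_T\|^2\big)+\big(\epsilon\|z^*\|-\lambda\|z^*\|^2\big)\le\frac{\epsilon^2}{2\lambda}.
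\end{align*}
This suffices, because $1+q<2$.

Otherwise $\|g_t\|>\epsilon$ for all $t\le T$, by Lemma~\ref{lem:htm}(ii). By the upper bound in \eqref{eq:joint}, each step then lowers $\cL$ by at least $\eta\|g_t\|^2/2\ge\eta\epsilon^2/2$. Applying \eqref{eq:gap} at $z_T$ and then Bernoulli's inequality, we get
\[
\cL(z^*)-\cL(z_{T-j})\le\frac{\epsilon^2}{2\lambda}(1-j\eta\lambda)\le\frac{\epsilon^2}{2\lambda}\,q^j .
\]
Insert this in \eqref{eq:sum} and use $\sum_{j\ge0}q^{2j}=1/(\eta\lambda(1+q))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $T=0$ is trivial. If $\Omega$ is the whole space, replace it by $V$ and replace $z_0$ by $Pz_0$. This does not increase $E_0$, and by \eqref{eq:sym} it changes no later iterate.

A comparison with true probability $p^*$ and modeled probability $p$ has expected loss $-p^*\log p-(1-p^*)\log(1-p)$, which is smallest at $p=p^*$. So $z^*$ minimizes $\bar\cL$, and $\nabla\bar\cL(z^*)=0$. On the event of Condition~\ref{c:stat} we may therefore take $\epsilon^2=\epsilon_1^2+\epsilon_2^2$ in Theorem~\ref{thm:det}(b). The given step size is at most $1/(12L)$, so
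\[
\frac{15}{16}\le q=1-\frac{\mu^2}{16(L^2+M^2)}\le\rho,
\qquad
(1+q)\lambda^2\ge\frac{31}{16}\cdot\frac9{16}\,\mu^2>\mu^2 .
\]
The claimed bound follows.
\end{proof}

\section{Proof of the Technical Lemma}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:htm}]
(i) Let $z=(\bs,\bg)$. Choose $c>1$ so close to $1$ that $x=(c\bs,\bg/c)$ and $y=(\bs/c,c\bg)$ lie in $\Omega$. By \eqref{eq:sym}, $\cL(x)=\cL(y)=\cL(z)$. Adding the lower bounds \eqref{eq:joint} for $D(x,z)$ and $D(y,z)$ gives
\[
-\frac{(c-1)^2}{c}\la\nabla\cL(z),z\ra\ge\frac\lambda2(c-1)^2(1+c^{-2})\|z\|^2\ge\frac{(c-1)^2}{c}\,\lambda\|z\|^2 .
\]

(ii) Let $\psi(z)=\frac12\|z\|^2-\eta\cL(z)$. By \eqref{eq:joint}, $0\le D_\psi(x,y)\le\frac12\|x-y\|^2$ on $\Omega$. Take $w,y\in\Omega$ at distance $d$ with $\nabla\psi(w)\ne\nabla\psi(y)$. Let $x$ be the point at distance $d$ from $w$ in the direction $\nabla\psi(y)-\nabla\psi(w)\in V$. If $x\in\Omega$, then \eqref{eq:three} gives
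\[
0\le D_\psi(x,y)\le d^2-d\,\|\nabla\psi(w)-\nabla\psi(y)\| .
\]
Every segment in $\Omega$ has positive distance from $V\setminus\Omega$, so it can be cut into pieces short enough for this to apply. Hence $\nabla\psi$ is $1$-Lipschitz on $\Omega$. Finally, $\nabla\psi(z_t)=z_{t+1}$ and $\nabla\psi(z_{t+1})=z_{t+1}-\eta g_{t+1}$, so $\eta\|g_{t+1}\|\le\|z_{t+1}-z_t\|=\eta\|g_t\|$.
\end{proof}

\section{Specific Examples}\label{app:examples}

The two examples below support Remarks~\ref{rem:constant} and~\ref{rem:scope}. The proofs above do not use them.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix unit vectors $v\in\RR^n$ with $v\perp\one$ and $w\in\RR^m$. Let $\xi=\pm k^{-1/2}$ with equal probabilities, and define
\[
\cL(z)=\tfrac12\|z-z^*\|^2-\tfrac14\alpha\beta-\xi(\alpha+\beta),
\qquad \alpha=\la v,\bs-\bs^*\ra,\quad \beta=\la w,\bg-\bg^*\ra .
\]
Then $\nabla\bar\cL(z^*)=0$, and the conditions hold with $\mu_i=L_i=1$, $M_i=1/4$ and $\epsilon_i=k^{-1/2}$. The bounds in Condition~\ref{c:stat} even hold surely and at every point. Starting from $z^*$, the iterates are $z_t=z^*+c_t(v,w)$, where $c_0=0$ and $c_{t+1}=(1-\frac34\eta)c_t+\eta\xi$. So $c_t\to\frac43\xi$ and $E_t=2c_t^2\to\frac{16}9(\epsilon_1^2+\epsilon_2^2)$.
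\end{proof}

\begin{example}\label{ex:htm}
Take $n=2$, $m=1$ and logistic $F$, and suppose that item~1 wins a fraction $p\in(\frac12,1)$ of the comparisons. Then $\cL=f(x)$, where $x=\gamma(s_1-s_2)$ and $f(x)=\log(1+e^x)-px$. The mixed second derivatives of $\cL$ are $\pm(f'(x)+xf''(x))$. The expression in parentheses is negative at $0$ and positive for large $x$, so it vanishes at some $x_0>0$. Suppose that $\gamma^*(s_1^*-s_2^*)=x_0$. On a small open box around $z^*$ in $V$, the block curvatures $2\gamma^2f''(x)$ and $(s_1-s_2)^2f''(x)$ are bounded above and away from zero, while $M$ tends to zero as the box shrinks. Thus, for any fixed $T$, the hypotheses of Theorem~\ref{thm:det}(b) hold with $\epsilon=\|\nabla\cL(z^*)\|$, a small box, any $z_0$ in it and a small enough $\eta$.
\end{example}

\end{document}
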